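\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Put}{\textsf{Put}\xspace}
\newcommand{\Take}{\textsf{Take}\xspace}
\newcommand{\Steal}{\textsf{Steal}\xspace}
\newcommand{\Top}{\textsf{Top}\xspace}
\newcommand{\Enq}{\textsf{Enqueue}\xspace}
\newcommand{\Deq}{\textsf{Dequeue}\xspace}
\newcommand{\Add}{\textsf{Add}\xspace}
\newcommand{\Get}{\textsf{Get}\xspace}
\newcommand{\Fetch}{\textsf{Fetch}\xspace}
\newcommand{\Last}{\textsf{Last}\xspace}
\newcommand{\Adv}{\textsf{Advance}\xspace}
\newcommand{\MaxReg}{\textsf{MaxRegister}\xspace}
\newcommand{\epty}{\textsf{empty}\xspace}
\newcommand{\out}{\mathit{out}}

\title{Trading Fences for Steps in\\ Work-Stealing and Queues with Multiplicity}
\author{Claude}
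\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Multiplicity} relaxes a container by letting concurrent operations extract the same item. Casta\~neda and Pi\~na used it to solve FIFO work-stealing from reads and writes, in logarithmically many steps and without Read-After-Write (RAW) patterns, which require memory fences. They asked about other extraction orders and about queues with many enqueuers.

We show that in both settings, deterministic read/write algorithms must pay for avoiding fences. Let $n$ be the number of processes. In wait-free LIFO work-stealing with multiplicity, if \Take is RAW-free, \Steal has at most $f$ RAW patterns, and $(n+1)^{f+1}$ tasks may be inserted, then some operation needs $\Omega(n^{1/(f+1)})$ steps. The condition on \Take can be dropped if the owner can also peek at the top task. In a nonblocking multi-enqueuer queue with multiplicity, a RAW-free \Deq needs $n-1$ steps, whatever \Enq does. A \Deq with $f$ RAW patterns needs $\lfloor n/(2f+3)\rfloor^{1/(f+1)}$ steps if \Enq is RAW-free or reads nothing that \Deq writes.

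We also give wait-free algorithms that use large registers. One matches the linear bound. For all $f$ above a constant, the others match the trade-offs up to a constant in the exponent and polylogarithmic factors.
\end{abstract}

\section{Introduction}

\subsubsection*{Context}

In work-stealing, an \emph{owner} inserts tasks with \Put and extracts them with \Take, while \emph{thieves} extract them with \Steal. An exact solution needs either read-modify-write instructions or \emph{Read-After-Write} (RAW) patterns~\cite{AGHKMV11}. Each RAW pattern costs a memory fence on current processors. This has motivated relaxations that allow a task to be extracted more than once~\cite{MVS09}.

Under \emph{multiplicity}~\cite{CRR20}, operations may extract the same task only if they are concurrent. Casta\~neda and Pi\~na~\cite{CP20} showed that FIFO work-stealing with multiplicity has a wait-free read/write solution with no RAW pattern and $O(\log m)$ steps per operation, for $m$ tasks. They close with two questions. Can tasks be extracted in other orders? Does the technique, which keeps the head in a \MaxReg, give an efficient queue with many enqueuers?

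The impossibility of~\cite{AGHKMV11} says nothing here, since its contradiction is that two concurrent operations return the same task. Indeed, RAW-free stacks and queues with multiplicity exist, although they are slow~\cite{CRR20}. The issue is whether fences are needed for \emph{speed} once they are no longer needed for correctness.

\subsubsection*{Contributions}

We show that they are. Our lower bounds concern deterministic algorithms for $n$ processes. They allow registers of any size, and also atomic \MaxReg objects at unit cost.

First, consider LIFO work-stealing with multiplicity for up to $m$ tasks. Suppose that \Take is RAW-free and takes $t$ steps, and that \Steal takes at most $s$ steps with at most $f$ RAW patterns. Theorem~\ref{thm:lifo} shows that
\[
t\cdot s^{f}\ \ge\ \min\Bigl\{\frac{n-1}{f+1},\ m^{1/(f+1)}-2\Bigr\}.
\]
The same bound holds for arbitrary \Put and \Take if the owner has a $t$-step operation \Top that reports the top task. For $f=0$ and $m=n+1$, LIFO order therefore costs $n-1$ steps where FIFO order costs $O(\log n)$.

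Second, consider nonblocking multi-enqueuer queues with multiplicity. A RAW-free \Deq needs $n-1$ steps, however expensive \Enq is (Theorem~\ref{thm:linear}). Call \Enq \emph{feedback-free} if, after its first write, it reads no object that \Deq may write. Every RAW-free \Enq is feedback-free. For such an \Enq, a \Deq with $f$ RAW patterns and $t$ steps satisfies $t^{f+1}\ge\lfloor n/(2f+3)\rfloor$ (Theorem~\ref{thm:queue}). Both proofs derive a step bound from the impossibility of set agreement.

Third, we give wait-free algorithms from registers that can hold sets of tasks. For every $d\ge1$, both objects can be implemented with $O(d)$ RAW patterns and $O(d\,n^{1/d}\log(nm))$ steps per operation. The LIFO algorithm has a RAW-free owner, and the queue has a feedback-free \Enq. There is also a RAW-free queue with $O(n)$ steps. Under the conditions above, and for a suitable quasi-polynomial $m$, polylogarithmic step complexity thus costs $\Theta(\log n/\log\log n)$ RAW patterns (Corollary~\ref{cor:tight}).

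\subsubsection*{Related Work}

The necessity of fences is studied in~\cite{AGHKMV11,CCDL24,NM25}. These works show that some synchronization must occur, and do not trade it against steps. The closest result to ours is by Attiya, Hendler and Woelfel~\cite{AHW15}. They prove $f(\log(r/f)+1)=\Omega(\log n)$ for $f$ fences and $r$ remote memory references in locks, counters and exact queues, when writes may be reordered. Their argument uses the ability of these objects to order the processes. Multiplicity removes that ability, and our bounds hold even when writes are never reordered.

Casta\~neda, Rajsbaum and Raynal~\cite{CRR20} give a wait-free stack and a nonblocking queue with multiplicity from registers. Johnen, Khattabi and Milani~\cite{JKM22} obtain $O(\log n)$ steps for the queue using \textsf{Compare\&Swap}. Message-passing lower bounds appear in~\cite{TT23}. Linear lower bounds that ignore fences are known for counters~\cite{JTT00} and for exact queues from historyless objects~\cite{DKZ26}. No bound of that kind holds for our objects when $m$ is polynomial, as our algorithms show.

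We use several known tools: the commute-or-overwrite analysis of valency proofs~\cite{H91}, the counting of information flow in rounds~\cite{J98}, rank-based renaming~\cite{ABDPR90}, and double refreshing in trees~\cite{ADT95,JP05}. Our linearization of the queue is in the spirit of~\cite{HSV13}.

\subsubsection*{Organization}

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:lifo} and~\ref{sec:queue} prove the lower bounds, and Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:final} states what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Model of Computation}

There are $n\ge2$ deterministic asynchronous processes, which share atomic registers of unbounded size. In the lower bounds they may also share atomic \MaxReg objects, in which a read returns the largest value written. A \emph{step} is a read or a write of either kind of object. An algorithm is \emph{wait-free} if each operation ends after finitely many of its own steps. It is \emph{nonblocking} if every infinite execution completes infinitely many operations.

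A \emph{RAW pattern} is a write whose next step in the same operation is a read.\footnote{In~\cite{AGHKMV11,CP20}, reading back the register just written is not counted. Such reads can be answered locally, which only removes executions. Our lower bounds therefore hold under that convention too.} An operation with at most $f$ RAW patterns has the form
\[
R_1W_1R_2W_2\cdots R_{f+1}W_{f+1},
\]
where $R_j$ is a maximal \emph{block} of reads and $W_j$ a maximal block of writes. The first block and trailing blocks may be empty. We call $j$ the \emph{index} of these blocks. Writes return nothing, so the response is fixed at the end of $R_{f+1}$.

The \emph{source} of a read is the write that supplied its value, if any. For a \MaxReg, this is the first write of the current maximum. Let $EF$ be an execution. A set of steps of $F$ is \emph{closed} if it contains, with each step, the earlier steps of that process in $F$ and the source of the step, if that is in $F$. The \emph{past} of a step or operation is the least closed set containing it.

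\begin{lemma}\label{lem:prune}
If $F'$ is closed, then $EF'$ is an execution, and each read of $F'$ returns the same value as in $EF$.
\end{lemma}
\begin{proof}
Use induction along $F'$. Each read keeps its source. Deleting other writes does not change the last value of a register or the maximum of a \MaxReg.
\end{proof}

If $p$ has a pending wait-free operation, $\out(p)$ denotes the response it would give by running solo from the current configuration. Steps of $p$ do not change $\out(p)$.

\begin{lemma}\label{lem:critical}
Suppose that, at the end of an execution $G$, a step $w$ of a process other than $p$ changes the truth value of ``$\out(p)=x$''. Then $G$ has two extensions, each by $w$ and steps of $p$, with the following properties. They differ only in the last read block of $p$. In both, $p$ has just finished that block, and the block has a step after $G$. Finally, $\out(p)=x$ holds after exactly one of them.
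\end{lemma}
\begin{proof}
The step $w$ is a write. Let $\sigma_1,\dots,\sigma_r$ be the solo run of $p$ from $G$, and let $v_q$ be the truth value after $G\sigma_1\cdots\sigma_qw$. Then $v_r$ is the truth value after $G$, so $v_0\ne v_r$. Choose $q$ with $v_{q-1}\neq v_q=v_r$.

If $\sigma_q$ were a write, it would either commute with $w$, giving $v_{q-1}=v_q$, or overwrite $w$, giving $v_{q-1}=v_r$. Hence it is a read. After $G\sigma_1\cdots\sigma_{q-1}$, schedule this read and $w$ in the two possible orders, and let $p$ finish its read block.
\end{proof}

\subsubsection*{Correctness Conditions}

We use \emph{set-linearizability}~\cite{N94}. The completed operations of an execution, and possibly some pending ones, must be divisible into \emph{classes}. Each class is placed at a point within the intervals of all its members, and the resulting sequence must obey the specification. Inserted items are assumed distinct.

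\section{LIFO Work-Stealing with Multiplicity}\label{sec:lifo}

\begin{definition}
The state is a stack, initially empty. The owner invokes \Put and \Take, and the $n-1$ thieves invoke \Steal. An \emph{extraction} is a \Take or a \Steal. A $\Put(x)$ forms a class by itself and pushes $x$. A class of extractions pops the top task, and all its members return that task. An extraction from the empty stack returns \epty. The owner may also have an operation \Top, which returns the top task, or \epty, and changes nothing.
\end{definition}

When $f=0$ the lower bound is easy to picture. Put a task, let a thief perform its reads, and stop it. Repeat this $n-1$ times, and then let all thieves write. They know nothing of each other, so the owner must read a write of each one before it can report \epty.

With RAW patterns, a stopped thief can reconsider and return the same task as another thief. The proof turns each such change of mind into a thief that is stopped at a later read block. This can be repeated only $f$ times.

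\begin{theorem}\label{thm:lifo}
Consider a set-linearizable algorithm for LIFO work-stealing with multiplicity. Suppose that, in executions with at most $m$ \Put operations, the owner's operations terminate when run solo, and every \Steal has at most $s$ steps and $f$ RAW patterns. Suppose also that
\begin{enumerate}
\item[(a)] \Take is RAW-free and has at most $t$ steps when run solo, or
\item[(b)] the algorithm provides \Top, with at most $t$ steps when run solo.
\end{enumerate}
Then $t\,s^f\ge\min\{(n-1)/(f+1),\ m^{1/(f+1)}-2\}$.
\end{theorem}

\begin{proof}
Suppose not, and let $k=t\,s^f+1$. Then $(f+1)(k-1)<n-1$ and $(k+1)^{f+1}<m$. Call a task \emph{unreturned} if its \Put has completed and no completed extraction has returned it.

\paragraph{Towers.}
A \emph{tower} is a finite execution $E$ with a list of entries $(p_i,x_i,\ell_i)$, $1\le i\le h$, satisfying the following conditions. We call $\ell_i$ a \emph{label}.
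\begin{enumerate}
\item[T1.] The pending operations are one \Steal of each of the distinct thieves $p_1,\dots,p_h$. The unreturned tasks are $x_1,\dots,x_h$, in order of insertion. Thief $p_i$ invoked its \Steal after $\Put(x_i)$ completed, and $\out(p_i)=x_i$.
\item[T2.] Thief $p_i$ has just finished a read block of index at least $\ell_i$. If $\ell_i=1$, this index is $1$, and \emph{switching} $p_i$ means erasing its \Steal. If $\ell_i>1$, the tower specifies another way of executing that whole block, with which $\out(p_i)\ne x_i$ at the end of $E$. Switching $p_i$ then means using that other way.
\item[T3.] We have $f+1\ge\ell_1\ge\dots\ge\ell_h\ge1$. The smallest label occurs at most $k$ times, and every other label at most $k-1$ times.
\item[T4.] The number of \Put operations is at most the \emph{weight} $\sum_i(k+1)^{\ell_i-1}$.
\end{enumerate}
Switching changes only reads, so no other process notices it until $p_i$ moves again. The empty execution is a tower, and all weights are below $(k+1)^{f+1}$. Fix a tower of maximum weight.

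An \emph{$i$-run} is obtained from $E$ by switching any subset of $p_i,\dots,p_h$ and appending finitely many events, subject to three rules.
\begin{enumerate}
\item[R1.] No $p_j$ with $\ell_j>\ell_i$ moves, and none of $p_1,\dots,p_h$ invokes a new operation.
\item[R2.] At most one \Put is invoked.
\item[R3.] An extraction is invoked only when unreturned tasks outnumber pending extractions.
\end{enumerate}
An $i$-run has at most $m$ \Put operations, and it is a $j$-run for every $j<i$.

Call $p_i$ \emph{stable} if, in every $i$-run, no appended step changes the truth value of ``$\out(p_i)=x_i$'' while its \Steal is pending. Thus, in an $i$-run, a stable $p_i$ can return only $x_i$ if it is not switched, and cannot return $x_i$ if it is switched. There are three cases.

\paragraph{Case 1: some thief is not stable.}
Let $i$ be the least index of such a thief. A \emph{fork} is a pair $(G,G')$ of $i$-runs that differ only in the last read block of $p_i$, just finished in both, with $\out(p_i)=x_i$ after $G$ but not after $G'$. By Lemma~\ref{lem:critical}, there is a fork whose block has index greater than $\ell_i$. Choose a fork with the largest index.

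If we append the same events of other processes to $G$ and $G'$, obeying R1--R3, the pair remains a fork. Otherwise Lemma~\ref{lem:critical} would give a fork of larger index.

Call a task \emph{high} if it is inserted after $x_i$. Call an extraction \emph{high} if it is not completed in $E$ and is not the \Steal of one of $p_1,\dots,p_i$.

\medskip\noindent\emph{Claim.} Suppose that the fork has been extended as above, and that only thieves among $p_1,\dots,p_i$ have pending operations. Then every high extraction in $G$ returns a high task.

\smallskip
To prove this, complete the pending operations of $G$ solo, in the order $p_i,p_{i-1},\dots,p_1$. Thief $p_i$ returns $x_i$. For $j<i$, the execution up to the response of $p_j$ is a $j$-run in which $p_j$ is not switched, so $p_j$ returns $x_j$.

Fix a set-linearization. Suppose that $o$ is an earliest high extraction that does not return a high task, and let $\pi$ be its point. High tasks lie above all others in the stack. So every high task inserted before $\pi$ has been removed before $\pi$.

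Suppose first that no extraction is invoked after $E$ and before $\pi$. Then $o$ belongs to some $p_j$ with $j>i$. Let $x_e$ be the last of $x_1,\dots,x_h$ inserted before $\pi$. By T1, $j\le e$, and $p_{e+1},\dots,p_h$ do not start their operations before $\pi$. Hence the $e-i$ tasks $x_{i+1},\dots,x_e$ were removed by the thieves $p_{i+1},\dots,p_e$ other than $p_j$. These are too few.

Otherwise, consider the last invocation of an extraction after $E$ and before $\pi$. By the choice of $o$, at that moment a task $x_j$ with $j\le i$ is unreturned exactly when $p_j$ is pending. Let $u$ be the number of high extractions pending just after this invocation. By R3, at least $u$ high tasks are unreturned. Only these $u$ extractions can remove them before $\pi$, and $o$ is one of them. This is again impossible, and the claim follows.

\medskip
Let $p_1,\dots,p_g$ be the thieves with labels above $\ell_i$. Extend the fork by completing, solo, every pending operation except those of $p_1,\dots,p_g$ and $p_i$. By stability, $p_{g+1},\dots,p_{i-1}$ return their own tasks. By the claim, $x_1,\dots,x_g,x_i$ remain unreturned.

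While some high task is unreturned, let the owner run a \Take solo. This obeys R3. By the claim, the \Take returns a high task, and it cannot be one that was returned earlier. So this procedure ends.

The resulting $G$ is a tower, with the first $g$ entries followed by $(p_i,x_i,\ell_i+1)$. Stability gives T1 and T2 for the first $g$ entries, and the fork gives them for the last. T3 holds because each label above $\ell_i$ occurred fewer than $k$ times. The old entries with labels at most $\ell_i$ had total weight at most
\[
k\sum_{\ell=1}^{\ell_i}(k+1)^{\ell-1}=(k+1)^{\ell_i}-1,
\]
while the new entry has weight $(k+1)^{\ell_i}$. The weight has grown and at most one \Put was added, so T4 holds. This contradicts maximality.

\paragraph{Case 2: all thieves are stable, and no label occurs $k$ times.}
Here $h\le(f+1)(k-1)<n-1$, so some thief $q$ is idle. Run $\Put(x)$ solo for a new task $x$, and then a \Steal of $q$ solo. This is a $j$-run for every $j$. If we now complete $p_h,\dots,p_1$ in this order, each returns its own task. Hence $q$ has returned $x$.

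Cut the execution after the first read block of $q$, and append the entry $(q,x,1)$. By stability, the old entries still satisfy T1 and T2. We have a heavier tower, a contradiction.

\paragraph{Case 3: all thieves are stable, and the smallest label occurs $k$ times.}
Run $p_{h-k+1},\dots,p_h$ to completion in rounds. In a round, each executes its next write block, and after that each executes its next read block. There are at most $f+1$ rounds, and each of these thieves returns its own task.

Consider pasts within the part after $E$. The past of a write of round $r$ involves at most $s^{r-1}$ thieves. This is clear for $r=1$. For $r>1$, the writer has made at most $s-1$ reads, with sources in earlier rounds or in $E$, and $1+(s-1)s^{r-2}\le s^{r-1}$.

Now let the owner run a \emph{probe} solo: the read block of a \Take in case (a), or a \Top in case (b). Its answer is \epty or a task inserted before $x_{h-k+1}$. Its past $F'$ involves at most $t\,s^f<k$ thieves. So $F'$ contains no step of some $p_i$ with $i>h-k$.

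Switch $p_i$ and append only $F'$. By Lemma~\ref{lem:prune}, the probe has the same answer. Then complete the pending \Steal operations in the order $p_h,\dots,p_1$. In case (a) the probe only reads, so we may ignore it when determining their responses.

For $j>i$, thief $p_j$ finishes before $p_i$ moves. It behaves as in the $j$-run without the switch, and returns $x_j$. For $j\le i$, the execution up to the turn of $p_j$, inclusive, is a $j$-run. So $p_i$ does not return $x_i$, and $p_j$ returns $x_j$ for $j<i$. Finally, in case (a), complete the \Take.

All operations are now complete, and $x_i$ was never extracted. Yet the probe began after $\Put(x_i)$ and answered with an older task or \epty. This contradicts set-linearizability.
\end{proof}

\section{Multi-Enqueuer Queues with Multiplicity}\label{sec:queue}

\begin{definition}[\cite{CRR20}]
The state is a FIFO queue, initially empty, and any process may invoke either operation. An $\Enq(x)$ forms a class by itself and appends $x$. A class of \Deq operations removes the first item, and all its members return it. A \Deq on the empty queue returns \epty.
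\end{definition}

A new item does not cover the old ones here, so we cannot accumulate stopped dequeuers one at a time. Instead we force many of them to choose different items at once. We use the impossibility of set agreement in the following form.

\begin{theorem}[\cite{BG93,HS99,SZ00}]\label{thm:sa}
Consider a wait-free read/write protocol for processes $1,\dots,k$, in which each process decides the identifier of a process that has started. In some execution, all $k$ identifiers are decided.
\end{theorem}

Such a protocol may use multi-writer atomic snapshots, since these have wait-free read/write implementations~\cite{AADGMS93}. It may therefore use a \MaxReg too, with one snapshot component per process. The proofs in this section do not use FIFO order, so they also apply to multi-producer stacks and unordered pools with multiplicity.

\subsection{RAW-Free Dequeue}

\begin{theorem}\label{thm:linear}
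In a nonblocking set-linearizable queue with multiplicity whose \Deq is RAW-free, some \Deq takes at least $n-1$ steps. This happens in an execution with $n-1$ \Enq operations.
\end{theorem}
\begin{proof}
Let each process $i\in\{1,\dots,n-1\}$ execute $\Enq(i)$ and then the read block of a \Deq. It decides the response that this \Deq would give, and stops without writing. This protocol is wait-free, because the queue is nonblocking and there are finitely many operations.

When process $i$ decides, we can erase the other \Deq operations, which have only read, and complete its own. That \Deq follows $\Enq(i)$ and has no competitor. So it returns an item, whose \Enq must have started. By Theorem~\ref{thm:sa}, in some execution all $n-1$ items are decided.

Extend that execution by completing all the \Deq operations. Then let process $n$ run a \Deq solo. It returns \epty. If it takes fewer than $n-1$ steps, one of the other \Deq operations is the source of no read at all. Erase that operation. Its item is now never dequeued, but process $n$ still returns \epty, a contradiction.
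\end{proof}

\subsection{Dequeue with Few RAW Patterns}

For $f>0$, the dequeuers in the preceding protocol could pass information along a chain of length $n$. To prevent this, we simulate them so that all read blocks of index $j$ precede all write blocks of index $j$. The simulation cannot wait for slow participants, so it abandons a few dequeuers at each index.

\begin{theorem}\label{thm:queue}
Consider a nonblocking set-linearizable queue with multiplicity whose \Enq is feedback-free. If every \Deq has at most $t$ steps and $f$ RAW patterns in executions with at most $n$ \Enq operations, then $t^{f+1}\ge\lfloor n/(2f+3)\rfloor$.
\end{theorem}
\begin{proof}
Let $k=\lfloor n/(2f+3)\rfloor$, which we may assume positive, and let $N_j=2k(f+2-j)$. We use $k$ enqueuers and $N_1$ other processes as dequeuers, with one operation each. These operations have finitely many executions, so they access finitely many objects.

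\paragraph{The simulation.}
Simulators $1,\dots,k$ share one snapshot object. It holds the simulated memory and components $Gate_j$, $Want_j[i]$ and $Done_j[q]$, initially empty, for $1\le j\le f+1$, simulators $i$ and dequeuers $q$. Let $Done_0[q]$ be the initial state of $q$.

Simulator $i$ first simulates $\Enq(i)$ to completion. It evaluates the first read block on the initial memory, and performs the other steps on the simulated memory. It then goes through stages $j=1,\dots,f+1$.

At the start of stage $j$ it takes a snapshot. If $Gate_j$ is empty there, it writes to $Gate_j$ a \emph{picture}, consisting of that snapshot and its author $i$. The \emph{pool} of the picture is the set of $q$ for which it shows $Done_{j-1}[q]$ nonempty. The simulator then repeatedly takes a snapshot and applies the first rule that fits it.
\begin{enumerate}
\item If $j\le f$ and at least $N_{j+1}$ entries of $Done_j$ are nonempty, go to the next stage.
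\item If $Want_j[i]=q$, no other entry of $Want_j$ equals $q$, and $Done_j[q]$ is empty, then \emph{acquire} $q$. Evaluate its block $R_j$ on the saved picture. If $j\le f$, perform its block $W_j$ on the simulated memory, and then store its state in $Done_j[q]$. If $j=f+1$, decide as below and stop.
\item Otherwise, save the picture in $Gate_j$. Among the members of its pool that are neither done in stage $j$ nor wanted by another simulator, write the $i$-th smallest to $Want_j[i]$.
\end{enumerate}
The state of $q$ carries a \emph{tag}, which is the author of the picture used for its block $R_1$. In the last stage, the simulator decides the response of $q$ if that is an item, and the tag of $q$ otherwise.

\paragraph{The simulation is wait-free.}
Every pool of stage $j$ has at least $N_j$ members. When rule 3 applies, at most $N_j-2k$ of them are done and at most $k-1$ are wanted by others. So the required member exists. No dequeuer is acquired twice in a stage, because its acquirer keeps wanting it until it is marked done.

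Suppose that a nonempty set $I$ of simulators loops forever in stage $j$. Eventually acquisitions cease, and $Gate_j$, $Done_j$ and the entries of $Want_j$ outside $I$ stop changing. Let $Z$ be the set of members of the final pool that are neither done nor wanted outside $I$. Let $i=\min I$, and let $z$ be the $i$-th smallest member of $Z$. Eventually the other simulators in $I$ want only members larger than $z$. Then $i$ chooses $z$ and acquires it, a contradiction.

\paragraph{The simulated execution.}
Place the invocation and first read block of each started \Enq at the very beginning. Place each block $R_j$ of a dequeuer at the snapshot that produced the picture used for it, together with the invocation if $j=1$. Leave all other steps where they were performed, and let each \Enq respond at once.

This is an execution of the queue, since a picture containing $q$ in its pool follows the previous write block of $q$. Every block $R_j$ of a dequeuer precedes the first write to $Gate_j$. Hence it precedes all dequeuers' write blocks of index at least $j$.

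A decided item has had its \Enq started, and a tag names a started simulator. By Theorem~\ref{thm:sa}, in some execution all $k$ values are decided. Complete the $k$ dequeuers acquired in its last stage.

Now each item $x$ has either been returned, or is the tag of a completed \Deq that returned \epty. In the latter case, $\Enq(x)$ completed before that \Deq began. Either way, $x$ has been removed in every set-linearization. So a final solo \Deq, run by one of the enqueuers, returns \epty.

\paragraph{Counting.}
Since \Enq is feedback-free, no read of an \Enq has its source in a \Deq. As in Case 3 above, the past of a write in a dequeuer's block $W_j$ involves at most $t^{j-1}$ dequeuers. The past of the final \Deq therefore involves at most $t^{f+1}$ other \Deq operations.

Keep only this past and the $k$ \Enq operations. By Lemma~\ref{lem:prune}, the final \Deq still returns \epty. Thus at most $t^{f+1}$ operations have removed $k$ items.
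\end{proof}

\section{Matching Algorithms}\label{sec:alg}

The algorithms in this section use only registers. We assume that at most $m$ items are inserted. All algorithms are wait-free, so in the correctness proofs we may assume that all operations are complete.

\subsection{A Growing Set}

We need a set over a universe of at most $m$ elements, with an operation $\Add(X)$ and two queries, \Get and \Fetch. Only \Get must be read-only. The required properties are weaker than linearizability.
\begin{enumerate}
\item[G1.] A query returns a union of arguments of \Add operations invoked before it returns.
\item[G2.] If $\Add(X)$, or a \Fetch returning $X$, completes before a query begins, then the result of the query contains $X$.
\end{enumerate}
In the \emph{flat} implementation, each process keeps the union of its arguments in its own register. Both queries read all $n$ registers and return their union. G1 and G2 are immediate.

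For a faster implementation we use \emph{logs}. A log is an array $V$ with $V[0]=\emptyset$ and all other entries initially $\bot$. Entry $c+1$ is written only after entry $c$ is known to hold a set, and it may be written several times. The \emph{version} of $V$ is the largest $c$ with $V[c]\ne\bot$.

The procedure $\Last(V)$ uses binary search to find a $c$ for which it has read a set $A$ in $V[c]$ and $\bot$ in $V[c+1]$. It returns $(c,A)$. The version grows in unit steps, so it equals $c$ at some instant of the search. Our logs have length $O(nm)$, so \Last takes $O(\log(nm))$ reads.

\begin{lemma}\label{lem:set}
For every $d\ge1$, the set has an implementation in which \Get takes $O(\log(nm))$ reads, while \Add and \Fetch take $O(d\,n^{1/d}\log(nm))$ steps and have at most $2d$ RAW patterns.
\end{lemma}
\begin{proof}
Take a tree of depth $d$ and degree $\lceil n^{1/d}\rceil$. Each process has a register at a leaf. Each internal node has a log, which is read with \Last. To \emph{refresh} a node, read its version $c$, then read its children, and write the union of their sets in entry $c+1$.

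$\Add(X)$ does nothing if the caller's leaf already contains $X$. Otherwise it adds $X$ to the leaf and refreshes each ancestor twice, bottom-up. \Get reads the root. \Fetch performs a \Get and then adds the result. A leaf grows at most $m$ times, so no version exceeds $2nm$. The costs and G1 follow.

For G2, suppose that every read of a node begun after time $\tau$ returns a superset of $X$. Let $c$ be the version of its parent at $\tau$. A refresh that writes entry $c+2$ or beyond has seen a version above $c$. It therefore reads the children after $\tau$, and writes a superset of $X$. The version increases during every refresh, so two refreshes begun after $\tau$ bring it to at least $c+2$. From then on the parent has the same property. Induction up to the root gives G2.
\end{proof}

\subsection{LIFO Work-Stealing with a RAW-Free Owner}

Figure~\ref{fig:lifo} shows the algorithm. Tasks are identified with their positions in the list $L$ of all inserted tasks, and $L[0]$ stands for \epty. Thieves add the positions they extract to a set $D$, and copy $D$ into a log. The owner reads only the log.

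\begin{figure}[ht]
\small
\begin{tabbing}
(00)\ \=\quad\=\kill
\textbf{Shared:} a set $D$ (Lemma~\ref{lem:set}), a log $V$, a register $Own=(\langle\rangle,\emptyset)$\\
\textbf{Persistent local:} $L=\langle\rangle$ and $T=\emptyset$ (owner), $z=0$ (each thief)\\[4pt]
\textbf{Operation} $\Put(x)$:\\
(01)\>append $x$ to $L$; write $(L,T)$ to $Own$\\[4pt]
\textbf{Operations} $\Take()$ and $\Top()$:\\
(02)\>$(c,A)\gets\Last(V)$; $h\gets\max(\{0,\dots,|L|\}\setminus(A\cup T))$\\
(03)\>$T\gets T\cup\{h+1,\dots,|L|\}$\\
(04)\>\textbf{if} this is a \Take and $h>0$ \textbf{then} $T\gets T\cup\{h\}$; write $(L,T)$ to $Own$\\
(05)\>\textbf{return} $L[h]$\\[4pt]
\textbf{Operation} $\Steal()$:\\
(06)\>$(L,T)\gets Own$; \textbf{if} $|L|=z$ \textbf{then return} \epty\\
(07)\>$\Adv()$; $(c,A)\gets\Last(V)$; $\Adv()$\\
(08)\>$(L',T')\gets Own$\\
(09)\>\textbf{if} $|L'|>|L|$ \textbf{then} $h\gets|L'|$ \textbf{else} $h\gets\max(\{0,\dots,|L|\}\setminus(A\cup T))$\\
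(10)\>\textbf{if} $h=0$ \textbf{then} $z\gets|L|$; \textbf{return} \epty\\
(11)\>$D.\Add(\{h\})$; call $\Adv()$ three times; \textbf{return} $L'[h]$\\[4pt]
\textbf{Procedure} $\Adv()$:\\
(12)\>$(a,B)\gets\Last(V)$; $B\gets D.\Fetch()$\\
(13)\>read $V[a+1]$; \textbf{if} it is $\bot$ \textbf{then} write $B$ to $V[a+1]$
\end{tabbing}
\caption{LIFO work-stealing with multiplicity.}\label{fig:lifo}
\end{figure}

\begin{theorem}\label{thm:lifoalg}
For every $d\ge1$, the algorithm in Figure~\ref{fig:lifo} is wait-free and set-linearizable. The owner's operations are RAW-free. \Put takes one step, and \Take and \Top take $O(\log(nm))$ steps. \Steal takes $O(d\,n^{1/d}\log(nm))$ steps and has at most $12d+12$ RAW patterns.
\end{theorem}
\begin{proof}
The version of $V$ increases during every \Adv. Moreover:
\begin{quote}
$(*)$ If $c<c'$, every set written to $V[c']$ contains every set written to $V[c]$.
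\end{quote}
Indeed, by Line 13, the \Fetch for entry $c$ ended while the version was below $c$. The \Fetch for entry $c'$ began when it was at least $c$. So G2 applies.

The \emph{view point} of a \Take or \Top is an instant of Line 02 at which the version is the $c$ it obtains. A position $y\ge1$ \emph{dies} at the first of the following events:
\begin{enumerate}
\item[(i)] the end of a version $c$ such that $y$ is in some set ever written to $V[c]$;
\item[(ii)] the view point of an owner's operation with $h<y\le|L|$;
\item[(iii)] the write of a \Take that returns position $y$.
\end{enumerate}
Deaths at the same event occur one at a time, in decreasing order. A position dies only after it is inserted, and only if some extraction returns it. Let $top$ be the largest inserted position that is alive, or $0$ if there is none. A position that dies by (ii) or (iii) equals $top$ just before it dies.

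\emph{An extraction of position $h>0$ responds after $h$ dies.} For \Take this follows from (iii). For \Steal, let $c$ be the version when its \Add ends. All sets written to $V[c+2]$ contain $h$, and Line 11 brings the version to at least $c+3$.

\emph{An operation that returns position $h\ge0$ has an instant at which $top=h$.} For the owner this is the view point, after the deaths there. All larger positions are then dead. If $h$ were dead, it would be in $A$ by $(*)$, or in $T$.

For a \Steal with $|L'|>|L|$, take the instant just after the write that inserted position $|L'|$.

For a \Steal with $|L'|=|L|$, no \Put writes between Lines 06 and 08. The version $c$ of Line 07 begins and ends between these lines. Position $h$ is alive at Line 06. Indeed, a death by (iii) would put it in $T$. A death by (i) or (ii) would put it in a set of an earlier version, and hence in $A$ by $(*)$.

By the end of version $c$, all larger positions die, since they are in $A\cup T$. If $h$ is alive when they are all dead, then $top=h$. Otherwise $h$ has died after Line 06, and by $(*)$ it died by (ii) or (iii). Then $top=h$ just before its death.

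Finally, a \Steal that returns in Line 06 has $top=0$ at its read. The first $z$ positions are all dead, by the previous case.

We now set-linearize. Place each \Put at its write. Place each \Top, and each extraction that returns \epty, at the instant found above. Place all extractions of position $h$ together, at the last instant with $top=h$. By the two facts, this instant lies in all their intervals. Whenever $top=h$, the classes of all larger inserted positions have been placed earlier, and the class of $h$ has not. So the sequence obeys the specification.

A thief returns each position at most once, and returns in Line 10 at most $m$ times. Hence the version never exceeds $10nm$. The costs follow from Lemma~\ref{lem:set}, since a \Steal performs at most five calls of \Adv and one further \Add.
\end{proof}

\subsection{Queues}

The queue in Figure~\ref{fig:queue} keeps the inserted items in a set $I$ and the removed items in a set $D$. We identify an item with the pair stored for it, and order pairs lexicographically.

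\begin{figure}[ht]
\small
\begin{tabbing}
(00)\ \=\kill
\textbf{Operation} $\Enq(x)$:\\
(01)\>$S\gets I.\Get()$; $I.\Add(S\cup\{(|S|,x)\})$\\[4pt]
\textbf{Operation} $\Deq()$:\\
(02)\>$A\gets D.\Fetch()$; $S\gets I.\Get()$\\
(03)\>\textbf{if} $S\subseteq A$ \textbf{then return} \epty\\
(04)\>$x\gets\min(S\setminus A)$; $D.\Add(\{x\})$; \textbf{return} $x$
\end{tabbing}
\caption{A multi-enqueuer queue with multiplicity.}\label{fig:queue}
\end{figure}

\begin{theorem}\label{thm:queuealg}
The algorithm in Figure~\ref{fig:queue} is wait-free and set-linearizable, and its \Enq is feedback-free. With flat sets, it is RAW-free and takes at most $2n+1$ steps per operation. With the sets of Lemma~\ref{lem:set}, each operation has at most $4d+1$ RAW patterns and $O(d\,n^{1/d}\log(nm))$ steps.
\end{theorem}
\begin{proof}
\Enq accesses only $I$, which \Deq does not write. The costs follow from the code.

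Let $\delta(x)$ be the first time at which $D.\Add(\{x\})$, or a \Fetch whose result contains $x$, completes. Set $\delta(x)=\infty$ if $x$ is never dequeued. By G2, every \Deq that returns $x$ begins before $\delta(x)$, and it responds afterwards. Place their class at $\delta(x)$. Place a \Deq that returns \epty at the start of its $I.\Get$. We need two facts.

First, if $\Enq(x)$ completes before the point $\rho$ of an empty \Deq, then $x\in S\subseteq A$ in that operation. Hence $\delta(x)<\rho$.

Second, if $\Enq(x)$ precedes $\Enq(y)$ and $y$ is dequeued, then $\delta(x)<\delta(y)$. By G2, the set read by $\Enq(y)$ contains the whole set added by $\Enq(x)$, so $x<y$. By G1 and induction, every result of $I.\Get$ that contains $y$ contains $x$. Some \Deq invokes $D.\Add(\{y\})$ before $\delta(y)$. It chose $y$ although $x\in S$, so its completed \Fetch contained $x$.

Order the items by $\delta$, breaking ties by the invocation times of their \Enq operations. Let $e(x)$ be the latest of the following times: the invocations of $\Enq(y)$ for $y$ up to and including $x$ in this order, and the points of empty \Deq operations before $\delta(x)$.

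By the two facts, $e(x)$ lies in the interval of $\Enq(x)$, before its response. Also $e(x)<\delta(x)$, and $e$ is nondecreasing along the order. Place $\Enq(x)$ just after $e(x)$, resolving all ties by the same order. Items then enter and leave in that order. At the point $\rho$ of an empty \Deq, every $x$ with $\delta(x)>\rho$ has $e(x)\ge\rho$, so the queue is empty.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $m=(n+1)^{\lceil\log n\rceil}$. Consider LIFO work-stealing with multiplicity and a RAW-free \Take, or a queue with multiplicity and a feedback-free \Enq. For worst-case step complexity polylogarithmic in $n$, $\Theta(\log n/\log\log n)$ RAW patterns per \Steal, respectively \Deq, are necessary and sufficient.
\end{corollary}
\begin{proof}
Suppose that $f+1\le\log n$ and that operations take $(\log n)^{O(1)}$ steps. Theorems~\ref{thm:lifo} and~\ref{thm:queue} give $(\log n)^{O(f+1)}=\Omega(n/\log n)$, so $f=\Omega(\log n/\log\log n)$. For sufficiency, take $d=\lceil\log n/\log\log n\rceil$ in Theorems~\ref{thm:lifoalg} and~\ref{thm:queuealg}.
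\end{proof}

\section{Final Discussion}\label{sec:final}

The logarithmic RAW-free algorithm of~\cite{CP20} depends both on FIFO order and on having one producer. With LIFO order, or with many producers, RAW-free algorithms need linearly many steps. Under the conditions of our theorems, every constant number of fences still leaves a polynomial cost.

Several questions remain open. For $f>0$, we have not removed the requirement of a RAW-free \Take or a \Top operation in Theorem~\ref{thm:lifo}, nor that of a feedback-free \Enq in Theorem~\ref{thm:queue}. Our fast queue has a feedback-free \Enq, but not a RAW-free one. The exponents of our upper and lower bounds differ by a constant factor. For LIFO order with $m$ polynomial in $n$, Theorem~\ref{thm:lifo} shows only that polylogarithmic step complexity needs $\Omega(\sqrt{\log n/\log\log n})$ RAW patterns. Finally, our algorithms use large registers, and our lower bounds cover neither weak multiplicity~\cite{CP20} nor expected or amortized complexity.

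\end{document}
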